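# ROOT-NT INFERENCE ON SOCIAL EFFECTS WHEN THE NETWORK IS UNKNOWN, AND THE PRICE OF UNDETECTED LINKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a panel of $N$ agents who interact during $T$ periods through an unobserved sparse network, Gautier (2015) obtains error bounds and asymptotic confidence sets of order $\sqrt{\log N/T}$ for the endogenous and exogenous social effects. This paper replaces that order by optimal rates. It gives confidence intervals, computed by linear programming, which are valid in finite samples without any moment or identification condition. Under a relevance condition their length is of order $\sqrt{(k+1)/(NT)}$, where $k$ bounds the number of undetected links and can be a small fraction of $N$. The rate $1/\sqrt{NT}$ of an econometrician who observes the network is thus attainable with $T$ of order $\log N$. When every agent can have undetectable links, a second estimator attains the rate $1/\sqrt T$ under stronger conditions on the design. Lower bounds show that neither $1/\sqrt{NT}$ nor $1/\sqrt T$ can be improved. The results cover models with no known exclusion restriction.

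*Keywords:* Peer effects, unknown network, panels, instrumental variables, linear programming, confidence sets, minimax rates.

## 1. Introduction

The outcomes of agents $i=1,\dots,N$ at dates $t=1,\dots,T$ solve

$$y_{i,t}=\alpha_i+\sum_{j\ne i}\beta_{i,j}y_{j,t}+\sum_{j\ne i}\gamma_{i,j}z_{j,t}+\theta^\top x_{i,t}+\epsilon_{i,t}.\tag{1.1}$$

The first coordinate of $x_{i,t}\in\mathbb R^p$ is $z_{i,t}$, with coefficient $\eta=\theta_1$. The other coordinates are controls or functions of time. A vector of instruments $h_t\in\mathbb R^L$ is observed, and it may simply list the $x_{j,t}$. The errors are i.i.d. and independent of the array of exogenous variables $(x_{i,t},h_t)$. The fixed effects $\alpha_i$ are arbitrary.

The matrices $B=(\beta_{i,j})$ and $G=(\gamma_{i,j})$ are unknown and have zero diagonals. Within each matrix the entries share a sign, and

$$\sum_j\beta_{i,j}=\bar\beta,\qquad\sum_j\gamma_{i,j}=\bar\gamma\qquad\text{for all }i.\tag{1.2}$$

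We take $|\bar\beta|<1$, so that $Q=(I-B)^{-1}$ exists. The peers of $i$ form the set $\mathcal P_i=\{j:(\beta_{i,j},\gamma_{i,j})\ne0\}$, and $J=\{(i,j):j\in\mathcal P_i\}$ is the set of links. The parameters of interest are the social effects $\bar\beta$ and $\bar\gamma$.

This is the model of Gautier (2015). His Theorem 4.1 bounds the estimation error on $\bar\beta$ and $\bar\gamma$ by a multiple of $\sqrt{\log L/T}$ divided by a sensitivity. His Theorems 4.3 and 4.4 give asymptotically valid confidence sets of the same order, the first under a beta-min condition and the second under a sparsity certificate $|J|\le s$. These bounds gain nothing from the fact that $N$ equations share the same social effects. We improve them in four ways.

1. An interval based on a sparsity certificate has its nominal coverage for every $N$ and $T$, every design and every error distribution (Theorem 4.2).
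2. With bounded degrees and relevant instruments, the estimation error is of order $(NT)^{-1/2}$ plus the average weight per agent of the undetected links (Theorem 4.1). If all links are detectable, the error and the length of the interval are of order $(NT)^{-1/2}$. This is a gain of a factor $\sqrt{N\log L}$, and it holds with $N$ exponentially large in $T$.
3. In a design with independent regressors, the rate $T^{-1/2}$ is attained even if every agent has undetectable links (Theorem 5.1).
4. Both rates are optimal. Allowing one extra link per agent forces every valid interval to have length of order at least $T^{-1/2}$, even at a network whose links are all strong (Theorem 5.2).

Averaging equation-by-equation instrumental variables estimators does not give the second result. Their bias, of order $1/T$ (Nagar (1959)), dominates $(NT)^{-1/2}$ once $N$ is much larger than $T$. We instead build instruments recursively, so that the bias is halved on each block of periods while the noise remains a martingale.

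Related work includes Gautier, Rose and Tsybakov (2018), who develop robust confidence sets and bias correction for high-dimensional systems, and Gautier and Rose (2022), who use self-normalized moments. Rose (2018) and de Paula, Rasul and Souza (2019) study identification of an unobserved network. Jung and Liu (2023) and Boot and Juodis (2026) test for the absence of peer effects.

The two closest papers are the following. Chernozhukov, Huang and Wang (2021) debias estimators of sparse deviations from a prespecified network. In a remark they propose a further step aimed at the pooled rate for common parameters. Juodis, Kapetanios and Sarafidis (2026) recover the network under a beta-min condition, justify post-selection inference, and average the equation-specific estimates. To our knowledge, neither finite-sample intervals of length $(NT)^{-1/2}$ nor the minimax rate in the presence of weak links has been obtained for (1.1).

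Several tools are borrowed.

- The recursion (4.2) adapts the decorrelating weights of Deshpande, Mackey, Syrgkanis and Taddy (2018) to endogenous regressors. Its purpose is that of the higher-order orthogonal moments of Bonhomme, Jochmans, Newey and Weidner (2026).
- The constraint (4.1) combines the median-of-means principle (Nemirovsky and Yudin (1983)) with a tolerance of the form used by Rosenbaum and Tsybakov (2010).
- The interval uses the inequality for symmetric martingales of de la Peña (1999), with bounded scores in the spirit of Catoni (2012) and Wang and Ramdas (2023).
- Section 5 uses the excess-variance idea of Graham (2008) and a weighting argument of Combes and Thomas (1973).
- The lower bound extends second-moment calculations for hidden permutations (K and Nazer (2022), Elimelech and Huleihel (2023)). It expands a determinant over non-backtracking walks, as in Johnson, Chernyak and Chertkov (2009).

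## 2. Identification under sparsity

Replace each variable by the difference between its values at dates $2t$ and $2t-1$, divided by $\sqrt2$. This leaves $n=\lfloor T/2\rfloor$ periods, removes the fixed effects, and makes the errors i.i.d. and symmetric. Except in the lower bounds, all symbols refer to the transformed data. Equation $i$ reads

$$y_{i,t}=X_{i,t}^\top\Theta_i+\epsilon_{i,t},\qquad X_{i,t}=\big((y_{j,t})_{j\ne i},(z_{j,t})_{j\ne i},x_{i,t}\big).$$

When the expectations exist, set

$$\psi_i=\frac1n\sum_t\mathbb E[h_ty_{i,t}],\qquad\Psi_i=\frac1n\sum_t\mathbb E[h_tX_{i,t}^\top].$$

Then $\psi_i=\Psi_i\Theta_i$.

For a set $S$ of agents other than $i$, let $\mathbb V_i(S)$ be the space of vectors whose coefficients on $y_j$ and $z_j$ vanish for all $j\notin S\cup\{i\}$. Let $\mathcal R_i$ be a known closed set containing $\Theta_i$. It can encode sign restrictions and bounds. The *margin* of a link measures how badly the moment conditions fail without it:

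$$\mu_{i,j}=\inf\big\{|\psi_i-\Psi_i\Theta|_\infty:\ \Theta\in\mathcal R_i\text{ has zero coefficients on }y_j\text{ and }z_j\big\}.$$

Our identification conditions involve the margins and the injectivity of $\Psi_i$ on some spaces $\mathbb V_i(S)$. We verify them in two cases. The design is called *standard* if the $x_{i,t}$ are i.i.d. across $i$ and $t$, centered, with identity covariance, and $h_t=(x_{j,t})_{j\le N}$.

**Proposition 2.1.** *Let the design be standard and the errors integrable.*

(i) *Suppose that $p\ge2$, $\theta_2\ne0$, $\max_i|\Theta_i|_1\le R$, and no agent is a peer of more than $d$ others. Then $|\Psi_i\Delta|_\infty\ge\kappa|\Delta|_\infty$ for all $i$ and $\Delta$, where $\kappa>0$ depends only on $d,R,|\theta_2|$. In particular $\mu_{i,j}\ge\kappa\max(|\beta_{i,j}|,|\gamma_{i,j}|)$.*

(ii) *Suppose that $p=1$, $B=\bar\beta W$ and $G=\bar\gamma W$, where $d_0W$ is the adjacency matrix of a $d_0$-regular undirected graph of girth at least $7$, and $d_0\ge6$. Suppose that $|\bar\beta|\le1/5$, that $c_0=\eta\bar\beta+\bar\gamma\neq0$, and that $\mathcal R_i$ bounds the $\ell_1$-norm of the coefficients on outcomes by $1/2$. Then there is $\kappa>0$, depending only on $d_0,\eta,\bar\beta,\bar\gamma$, such that every link has margin at least $\kappa$, and $|\Psi_i\Delta|_\infty\ge\kappa|\Delta|_\infty$ on $\mathbb V_i(S)$ whenever $S\supseteq\mathcal P_i$ and $|S|\le d_0+2$.*

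**Remark 2.1.** In case (ii) no exclusion restriction is known, and the population version of the sensitivity $\kappa^{\rm end}$ of Gautier (2015) can be zero. Take a vertex-transitive graph, so that all outcomes have the same scale, and let $A=W+(\bar\beta/d_0)I$. The vector

$$A\epsilon_t=\big[(1-\bar\beta^2/d_0)W-\bar\beta(W^2-I/d_0)\big]y_t-A(\eta I+\bar\gamma W)z_t$$

is uncorrelated with all instruments. The matrix in brackets has a zero diagonal, equal nonzero row sums, and more $\ell_1$-mass on $J$ than off $J$. The second matrix has a constant diagonal and equal row sums. This direction therefore belongs to his cone when his tuning parameter $r$ is small.

## 3. Notations

Fix $\alpha\in(0,1)$ and a known integer $d\ge1$ with $|\mathcal P_i|\le d$ for all $i$. A *variable* $u$ is one of the $N(p+1)$ series given by the $y_j$ and the coordinates of the $x_j$. We write $\psi_{l,u}=n^{-1}\sum_t\mathbb E[h_{l,t}u_t]$. The *first half* of the sample consists of the first $n_0=\lfloor n/2\rfloor$ periods, and the second half of the remaining $n_1$. Set

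$$D=2d+p+1,\qquad q=\big\lceil\log\big(4(p+1)NLT/\alpha\big)\big\rceil,\qquad K=10Dq,\qquad\ell=\lfloor n_0/K\rfloor.$$

Take $K$ disjoint blocks of length $\ell$ in the first half. In the second half take successive blocks $\mathcal T_1,\dots,\mathcal T_q$ of lengths

$$|\mathcal T_m|=\big\lceil n_1\max(2^{-m},1/q)/4\big\rceil.$$

When $\ell\ge1$, these lengths are at least $\ell$ and sum to at most $n_1/2+q\le n_1$. We write $\mathbb E'$ for expectation given the first half. If $\ell=0$, or if a step of a procedure is undefined, the interval is $\mathbb R$ and the estimator is $0$.

## 4. Approach based on linear programming

### 4.1. Detection of links

For each instrument $l$ and variable $u$, compute the means of $h_{l,t}u_t$ on the $K$ blocks of the first half. Discard the $q$ largest and the $q$ smallest. The remaining means span an interval, whose midpoint is denoted by $\widehat\psi_{l,u}$. Let $\widehat r$ be the largest half-length of these intervals. Form $\widehat\psi_i$ and $\widehat\Psi_i$ from the midpoints, and define

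$$\widehat{\mathcal I}_i=\big\{\Theta\in\mathcal R_i:\ |\widehat\psi_i-\widehat\Psi_i\Theta|_\infty\le(1+|\Theta|_1)\widehat r\big\}.\tag{4.1}$$

A link $(i,j)$ is *detected* if no vector of $\widehat{\mathcal I}_i$ has zero coefficients on both $y_j$ and $z_j$. This defines $\widehat J$ and $\widehat{\mathcal P}_i$. If $\mathcal R_i$ is given by the sign restrictions and by $\ell_1$ bounds, then (4.1) is a union of $2^{p+2}$ polyhedra. Detection then amounts to solving linear programs.

**Lemma 4.1.** *If $\ell\ge1$, the event $\mathcal G=\{\Theta_i\in\widehat{\mathcal I}_i\text{ for all }i\}$ has probability at least $1-\alpha/4$. On this event $\widehat J\subseteq J$.*

### 4.2. Estimator

The superscript $\circ$ denotes restriction to the coordinates of $x_i$ and of $(y_j,z_j)_{j\in\widehat{\mathcal P}_i}$. Let $\Lambda_i$ solve $\Lambda_i\widehat\Psi_i^\circ=I$ with rows of minimal $\ell_1$-norm. This is a linear program for each row. Fix $N_0\le N$, for example $N_0=\lceil N/2\rceil$. Let $\widehat E$ consist of the $N_0$ agents for which the largest row norm of $\Lambda_i$ is smallest, an infeasible program counting as $+\infty$.

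For $i\in\widehat E$, let $\rho_{i,0}$ be the vector indexed like $X^\circ_{i,t}$ with ones on the outcomes and zeros elsewhere. For $m=1,\dots,q$ set

$$w_{i,t}=\frac{\rho_{i,m-1}^\top\Lambda_ih_t}{|\mathcal T_m|}\quad(t\in\mathcal T_m),\qquad\rho_{i,m}=\rho_{i,m-1}-\sum_{t\in\mathcal T_m}w_{i,t}X^\circ_{i,t}.\tag{4.2}$$

The weights on a block correct the imbalance left by the earlier blocks. They do not depend on the errors of that block or of later ones. With sums running over $\bigcup_m\mathcal T_m$, define

$$\widehat\beta_i=\sum_tw_{i,t}y_{i,t},\qquad\widehat\beta=\frac1{N_0}\sum_{i\in\widehat E}\widehat\beta_i.$$

To estimate $\bar\gamma$, put the ones of $\rho_{i,0}$ on $(z_j)_{j\in\widehat{\mathcal P}_i}$ instead. All results of this section hold for $\bar\gamma$ with the same proofs.

### 4.3. Rates of convergence

**Assumption 4.1.** *One has $\ell\ge1$, and there are positive $H,R,\nu,\kappa$ such that:*

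(i) *the exogenous variables of distinct periods are independent, $\mathbb E[h_{l,t}^2u_t^2]\le H^2$ for all $l,u,t$, and $|\Theta|_1\le R$ on every $\mathcal R_i$;*

(ii) *$\mathbb E\big(|\mathcal T|^{-1}\sum_{t\in\mathcal T}h_{l,t}u_t-\psi_{l,u}\big)^2\le\nu^2/|\mathcal T|$ for all $l,u$ and every block $\mathcal T$ of Section 3;*

(iii) *for at least $N_0$ agents, $|\Psi_i\Delta|_\infty\ge\kappa|\Delta|_\infty$ on $\mathbb V_i(\mathcal P_i)$;*

(iv) *$5Dr\le\kappa$, where $r=9\nu\sqrt{D/\ell}$.*

For identically distributed periods, (ii) holds with $\nu=H$. Deterministic designs are allowed, so serially dependent regressors can be handled by conditioning on them. In that case $\nu$ also measures the drift of their block averages, and it enters the results only through $r$.

Condition (iii) is the usual relevance condition for an econometrician who knows the network. Condition (iv) holds when $T$ exceeds a constant times $D^4(1+\nu^2/\kappa^2)q$.

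**Theorem 4.1.** *Under Assumption 4.1 there is an event $\widetilde{\mathcal G}\subseteq\mathcal G$, determined by the first half and of probability at least $1-\alpha/2$, on which:*

(i) *every link with $\mu_{i,j}>2(1+R)r$ is detected;*

(ii) *one has*

$$\mathbb E'|\widehat\beta-\bar\beta|\le\frac{5dH(1+R)}{\kappa\sqrt{N_0n_1}}+\frac{dR}{\sqrt{NT}}+\Big(1+\frac{3dH}\kappa\Big)\frac1{N_0}\sum_{(i,j)\in J\setminus\widehat J}\big(|\beta_{i,j}|+|\gamma_{i,j}|\big).\tag{4.3}$$

In the setting of Proposition 2.1(i), with fixed constants and $N_0$ proportional to $N$, the bound is of order

$$\frac1{\sqrt{NT}}+\frac{|J\setminus\widehat J|}{N}\sqrt{\frac{\log(NT)}T}.$$

In the setting of Proposition 2.1(ii), it is of order $(NT)^{-1/2}$ once $T$ exceeds a constant times $\log N$.

### 4.4. Confidence sets

For $i\in\widehat E$, take suprema over $\Theta\in\widehat{\mathcal I}_i\cap\mathbb V_i(\widehat{\mathcal P}_i)$ to define

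$$a_i=\sup|\rho_{i,q}^\top\Theta^\circ|,\qquad\bar\epsilon_{i,t}=\sup|y_{i,t}-X_{i,t}^\top\Theta|,\qquad U_i=\sum_tw_{i,t}^2\bar\epsilon_{i,t}^2.$$

The conventions are $\sup\emptyset=0$ and $0\cdot\infty=0$. These suprema are again values of linear programs.

Let $\chi(x)=\max(-1,\min(x,1))$. For an integer $k\ge0$, set $\lambda=\sqrt{T(k+1)/N_0}$ and

$$S_\pm(b)=\sum_{i\in\widehat E}\chi\big(\pm\lambda(\widehat\beta_i-b)-\lambda a_i-\lambda^2U_i\big),$$

$$\mathcal C(k)=\big\{b:\ \max(S_+(b),S_-(b))\le k+\log(4/\alpha)\big\}.$$

The functions $S_\pm$ are monotone, so $\mathcal C(k)$ is an interval. Let $k_*$ be the number of $i\in\widehat E$ with $\widehat{\mathcal P}_i\ne\mathcal P_i$.

**Theorem 4.2.**

(i) *If $|J|\le s$, then for all $N$ and $T$, every design and every error distribution,*

$$\mathbb P\Big(\bar\beta\in\mathcal C\big((s-|\widehat J|)_+\big)\Big)\ge1-\alpha.$$

(ii) *Let Assumption 4.1 hold and let $k$ be determined by the first half. There are $c,C>0$, depending only on $d,p,H,R,\kappa,\alpha$, such that the following holds with probability at least $1-\alpha$. If $k_*\le k\le cN_0-1$, then*

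$$|b-\bar\beta|\le C\sqrt{\frac{k+1}{N_0T}}\qquad\text{for all }b\in\mathcal C(k).$$

(iii) *If Assumption 4.1 holds and every link has margin above $2(1+R)r$, then $k_*=0$ on $\widetilde{\mathcal G}$ and $\mathbb P(\bar\beta\in\mathcal C(0))\ge1-\alpha$.*

### 4.5. Discussion

Part (i) corresponds to Theorem 4.4 of Gautier (2015) and part (iii) to his Theorem 4.3. The choice of $k$ in (i) satisfies $k\ge k_*$ on $\mathcal G$.

The proofs use only that $\widehat{\mathcal I}_i$ is computed from the first half, contains $\Theta_i$, and is contained in the set (4.1). It can therefore be intersected with his confidence set computed on that half, at the cost of adding the error probabilities. Every link found by his thresholding rule is then detected.

The two sets of hypotheses are not nested. For coverage we drop his moment, boundedness and growth conditions, but we use a bound on the degrees and strictly exogenous instruments. For the rates we use bounded coefficients and relevance in $N_0$ separate equations. Numerical constants have not been optimized.

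## 5. Networks with many weak links

If every agent has an undetected link, Theorem 4.2(ii) does not apply and the last term of (4.3) can be of order $r$. This section removes the logarithm in that case and shows that no further gain is possible.

**Assumption 5.1.** *The design is standard, and for constants $R\ge1$, $\kappa>0$ and $\bar b<1$:*

(i) *the errors and the coordinates of $x_{i,t}$ have fourth moments at most $R$, and $\sigma^2=\mathbb E\epsilon_{i,t}^2\ge1/R$;*

(ii) *no agent is a peer of more than $d$ others, and the spectral norm of $Q$ is at most $R$;*

(iii) *$\mathcal R_i$ consists of the vectors with at most $d$ peers, $\ell_1$-norm at most $R$, and coefficients on outcomes of $\ell_1$-norm at most $\bar b$;*

(iv) *for each $i$ there is a set $\mathcal P_i^0\subseteq\mathcal P_i$, possibly empty, such that $\mu_{i,j}\ge\kappa$ for $j\in\mathcal P_i^0$, and $|\Psi_i\Delta|_\infty\ge\kappa|\Delta|_\infty$ on $\mathbb V_i(S)$ whenever $S\supseteq\mathcal P_i^0$ and $|S|\le2d-|\mathcal P_i^0|$.*

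Links outside $\mathcal P_i^0$ can be arbitrarily weak. Condition (iv) holds with $\mathcal P_i^0=\emptyset$ in Proposition 2.1(i), and with $\mathcal P_i^0=\mathcal P_i$ and $d=d_0+1$ in Proposition 2.1(ii).

### 5.1. Estimator

Split the second half into a third and a fourth quarter.

*Step 1.* For each $i$, take a point of $\widehat{\mathcal I}_i$ and set the coefficients of its undetected links to zero. Call the result $\widehat\Theta_i$. Let $\widehat B$ and $\widehat G$ be the corresponding matrices, and set

$$\check\beta=\mathbf 1^\top\widehat B\mathbf 1/N,\qquad\widehat\epsilon_{i,t}=y_{i,t}-X_{i,t}^\top\widehat\Theta_i.$$

*Step 2.* Let $\operatorname{dist}$ be the distance in the undirected graph of detected links. For an integer $\tau_0\ge1$ set

$$\tau_j=\tau_0+\min\big(\operatorname{dist}(1,j),\lceil\sqrt q\rceil\big).$$

An instrument $l$ or a variable $u$ inherits the weight of the agent it belongs to, written $\tau(l)$ or $\tau(u)$. Cut the third quarter into $8\tau(l)^2$ blocks of equal, maximal length. Let $\widehat\varphi_l$ be a median of the block means of $h_{l,t}\widehat\epsilon_{1,t}$. Choose

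$$\widetilde\Theta\in\arg\min_{\Theta\in\widehat{\mathcal I}_1}\ \max_l\frac{\big|\widehat\varphi_l-(\widehat\Psi_1(\Theta-\widehat\Theta_1))_l\big|}{\tau(l)},\tag{5.1}$$

and let $\widetilde\eta$ be its coefficient on $z_1$.

*Step 3.* Let $s_1,s_2,s_3$ be the respective means over the fourth quarter of

$$(y_{1,t}-X_{1,t}^\top\widetilde\Theta)^2,\qquad\frac1N\Big(\sum_i\widehat\epsilon_{i,t}\Big)^2,\qquad\frac1N\Big(\sum_iy_{i,t}\Big)\Big(\sum_iz_{i,t}\Big).$$

The estimators are

$$\widetilde\beta=1-(1-\check\beta)\sqrt{s_1/s_2},\qquad\widetilde\gamma=(1-\widetilde\beta)s_3-\widetilde\eta.$$

Undetected links change the variance of the aggregate residual, which reveals their total weight. Step 2 supplies the benchmarks $\sigma^2$ and $\eta$ without a logarithmic loss. Here $\widehat{\mathcal I}_i$ is a union of $O(N^d)$ polytopes, so the computation is polynomial only for fixed $d$ and $p$.

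### 5.2. Rates of convergence

**Theorem 5.1.** *There are $\tau_0,C_*,C$, depending only on $d,p,R,\kappa,\bar b,\alpha$, such that under Assumption 5.1, for $N\ge2$ and $T\ge C_*\log^2N$,*

$$\mathbb P\Big(|\widetilde\beta-\bar\beta|+|\widetilde\gamma-\bar\gamma|\le C/\sqrt T\Big)\ge1-\alpha.$$

### 5.3. Lower bounds

Fix a finite $6$-regular vertex-transitive graph of girth at least $7$, with $g$ vertices. One exists because the free group on three generators is residually finite: take the Cayley graph of a finite quotient in which no reduced word of length $1$ to $6$ is trivial.

Let $N$ be a multiple of $2g$, and let $6W$ be the adjacency matrix of $N/g$ disjoint copies of this graph. Let $\mathbb P_0$ be the law of the untransformed data when $p=1$, $\eta=1$, $\alpha_i=0$, $B=G=W/10$, and all $z_{i,t}$ and $\epsilon_{i,t}$ are independent standard normal variables.

**Theorem 5.2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all such $N$ and all $T$, each of the following is within total variation distance $\varepsilon$ of $\mathbb P_0$:*

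(i) *the model with the same $W$ and $\bar\beta=\bar\gamma=1/10+c/\sqrt{NT}$;*

(ii) *a mixture of Gaussian models with one additional link per agent and $\bar\beta=\bar\gamma=1/10+c/\sqrt T$.*

*All these models, and $\mathbb P_0$, satisfy Assumption 5.1 with $d=7$, $\bar b=1/2$ and fixed $R,\kappa$. In all of them $B$ and $G$ have the same zeros.*

Write $\delta$ for the shift in the social effects in either case. Every estimator of $\bar\beta$ or $\bar\gamma$ errs by at least $\delta/2$ with probability at least $(1-\varepsilon)/2$ under one of the models. Every interval with coverage $1-\alpha$ under all of them has length at least $\delta$ with $\mathbb P_0$-probability at least $1-2\alpha-\varepsilon$.

Hence $(NT)^{-1/2}$ is optimal even when the network is known, and $T^{-1/2}$ is the minimax rate on the class of Assumption 5.1 with these constants when $T\ge C_*\log^2N$. We do not claim that the dependence on $k$ in Theorem 4.2(ii) is optimal between these two extremes.

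## 6. Appendix

**Proof of Proposition 2.1.** Write $\Delta=(\Delta^B,\Delta^G,\Delta^\theta)$, where $\Delta^B,\Delta^G\in\mathbb R^N$ have $i$th coordinate zero. Let $\mathbf e_i$ be the $i$th basis vector. The part of $\Psi_i\Delta$ which corresponds to the $a$th coordinates of the $x_j$ is

$$v_a=\theta_aQ^\top\Delta^B+\Delta^\theta_a\mathbf e_i+1\{a=1\}\big(G^\top Q^\top\Delta^B+\Delta^G\big).\tag{6.1}$$

(i) The columns of $B$ and $G$ have $\ell_1$-norm at most $dR$. We have

$$(I-B)^\top v_2=\theta_2\Delta^B+\Delta_2^\theta(I-B)^\top\mathbf e_i,$$

and the $i$th coordinate of this vector is $\Delta_2^\theta$. Hence $|\Delta_2^\theta|$, $|\Delta^B|_\infty$ and, by (6.1), $|Q^\top\Delta^B|_\infty$ are at most $C|v_2|_\infty$. The other instances of (6.1) bound the remaining coordinates of $\Delta$ by $C|\Psi_i\Delta|_\infty$.

(ii) The reduced form is $\Pi=Q(\eta I+G)=\eta I+c_0\sum_{a\ge1}\bar\beta^{a-1}W^a$. The diagonal entries of $W^2$ equal $1/d_0$, and the others are at most $1/d_0^2$. Each entry of $W^{a+1}$ averages $d_0$ entries of a column of $W^a$. So all entries of $W^a$ are at most $2/d_0^2$ for $a\ge3$. Therefore

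$$|\Pi_{j,j'}/c_0-W_{j,j'}|\le1/(2d_0^2)\qquad(j\ne j').\tag{6.2}$$

Let $j\in\mathcal P_i$, and let $\Theta\in\mathcal R_i$ omit $j$ and have coefficients $b$ on the outcomes. By (6.2), the coordinate of $\psi_i-\Psi_i\Theta$ for the instrument $z_j$ has absolute value

$$\Big|\Pi_{i,j}-\sum_{j'\ne i,j}b_{j'}\Pi_{j',j}\Big|\ge\frac{|c_0|}{d_0}\Big(\frac{11}{12}-\frac12\cdot\frac{13}{12}\Big)=\frac{3|c_0|}{8d_0}.$$

This bounds the margins.

Now let $S$ consist of $\mathcal P_i$ and at most two extra agents. Call a neighbor of $j\in S$ *private* if it is outside $S\cup\{i\}$ and adjacent to no other member of $S$. Each extra agent other than $j$ disqualifies at most two neighbors of $j$, namely itself and one common neighbor.

The set $\mathcal P_i\cup\{i\}$ disqualifies at most one neighbor. If $j\in\mathcal P_i$, that neighbor is $i$, because there are no cycles of length $3$ or $4$. If $j$ is extra, each neighbor so disqualified starts a path of length at most $3$ from $j$ to $i$. Two such paths would create a cycle of length at most $6$.

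Since $d_0\ge6$, every $j\in S$ has a private neighbor. For $\Delta\in\mathbb V_i(S)$, choose $j$ maximizing $|\Delta^B_j|$ and a private neighbor $j'$ of $j$. By (6.2),

$$|(\Psi_i\Delta)_{j'}|\ge|c_0||\Delta^B|_\infty\Big(\frac1{d_0}-\frac{d_0+2}{2d_0^2}\Big)\ge\frac{|c_0||\Delta^B|_\infty}{3d_0}.$$

The identity $\Psi_i\Delta=\Pi^\top\Delta^B+\Delta^G+\Delta^\theta\mathbf e_i$ then bounds the other coordinates. □

**Proof of Lemma 4.1.** Fix $i$ and $l$. Equation $i$ involves at most $D$ variables. At least $K-2qD=4K/5$ blocks are discarded for none of them. On each of these blocks, the mean of $h_{l,t}\epsilon_{i,t}$ is within $(1+|\Theta_i|_1)\widehat r$ of $(\widehat\psi_i-\widehat\Psi_i\Theta_i)_l$. If $\Theta_i$ violates the $l$th constraint of (4.1), these means are therefore all positive or all negative.

Given the exogenous variables, the $K$ block means are independent and symmetric. By Hoeffding's inequality the violation has probability at most $2e^{-0.18K}\le2e^{-q}$. A union bound gives $\mathbb P(\mathcal G^c)\le2NLe^{-q}\le\alpha/4$. On $\mathcal G$, the vector $\Theta_i$ itself prevents the detection of any $j\notin\mathcal P_i$. □

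**Lemma 6.1.** *Let $\ell\ge1$ and let parts (i) and (ii) of Assumption 4.1 hold. The event*

$$\widetilde{\mathcal G}=\mathcal G\cap\Big\{\widehat r\le r,\ \max_{l,u}|\widehat\psi_{l,u}-\psi_{l,u}|\le r\Big\}$$

*has probability at least $1-\alpha/2$. On this event,*

$$|\Psi_i(\Theta-\Theta_i)|_\infty\le2(1+R)r\qquad\text{for all }i\text{ and }\Theta\in\widehat{\mathcal I}_i.\tag{6.3}$$

**Proof.** By Chebyshev's inequality, a block mean deviates from $\psi_{l,u}$ by more than $r$ with probability at most $1/(81D)$. The probability that $q$ or more blocks deviate is at most

$$\binom Kq(81D)^{-q}\le(10e/81)^q\le e^{-q}.$$

Otherwise all retained means lie within $r$ of $\psi_{l,u}$. A union bound over the $LN(p+1)$ pairs and Lemma 4.1 give the probability. Inequality (6.3) follows from (4.1), the triangle inequality and $\psi_i=\Psi_i\Theta_i$. □

**Lemma 6.2.** *Under Assumption 4.1, on $\widetilde{\mathcal G}$, for every $i\in\widehat E$, $m\le q$ and variable $u$,*

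$$\mathbb E'|\rho_{i,m}|_1^2\le4^{-m}d^2,\qquad\sum_t\mathbb E'[w_{i,t}^2u_t^2]\le\frac{25d^2H^2}{\kappa^2n_1},\qquad\mathbb E'\Big|\sum_tw_{i,t}u_t\Big|\le\frac{3dH}\kappa.$$

**Proof.** We have $\widehat{\mathcal P}_i\subseteq\mathcal P_i$. For the agents of Assumption 4.1(iii) this gives

$$|\widehat\Psi_i^\circ\Delta|_\infty\ge(\kappa-Dr)|\Delta|_\infty\ge\tfrac45\kappa|\Delta|_\infty.$$

By linear programming duality, the $\ell_1$-norm of row $a$ of $\Lambda_i$ equals $\max\{\Delta_a:|\widehat\Psi_i^\circ\Delta|_\infty\le1\}$, which is at most $5/(4\kappa)$. By the definition of $\widehat E$, this bound holds for every $i\in\widehat E$.

Put $v=\Lambda_i^\top\rho_{i,m-1}$, so that $|v|_1\le5|\rho_{i,m-1}|_1/(4\kappa)$. Since $\Lambda_i\widehat\Psi_i^\circ=I$,

$$\rho_{i,m}^\top=v^\top\Big(\widehat\Psi_i^\circ-\frac1{|\mathcal T_m|}\sum_{t\in\mathcal T_m}h_tX_{i,t}^{\circ\top}\Big).$$

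Block $\mathcal T_m$ is independent of the earlier data, which determine $v$. Given those data, Minkowski's inequality bounds the $L^2$-norm of $|\rho_{i,m}|_1$ by

$$D|v|_1\big(r+\nu|\mathcal T_m|^{-1/2}\big)\le2Dr|v|_1\le\tfrac12|\rho_{i,m-1}|_1.$$

With $|\rho_{i,0}|_1\le d$, this proves the first bound. In the same way, for $t\in\mathcal T_m$,

$$\big(\mathbb E'[w_{i,t}^2u_t^2]\big)^{1/2}\le\frac{5dH\,2^{1-m}}{4\kappa|\mathcal T_m|}.$$

Summing over $t$ gives the third bound. Squaring, summing and using $|\mathcal T_m|\ge2^{-m-2}n_1$ gives the second. □

**Proof of Theorem 4.1.** Part (i) follows from (6.3) and the definition of the margin.

For (ii), let $\xi_i=\sum_tw_{i,t}\epsilon_{i,t}$. By (4.2), $\sum_tw_{i,t}X^\circ_{i,t}=\rho_{i,0}-\rho_{i,q}$. Hence, by (1.2),

$$\widehat\beta_i-\bar\beta=\xi_i-\rho_{i,q}^\top\Theta_i^\circ+\sum_{j\in\mathcal P_i\setminus\widehat{\mathcal P}_i}\Big[\beta_{i,j}\Big(\sum_tw_{i,t}y_{j,t}-1\Big)+\gamma_{i,j}\sum_tw_{i,t}z_{j,t}\Big].\tag{6.4}$$

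The error $\epsilon_{i,t}$ is a combination of variables whose coefficients have $\ell_1$-norm at most $1+R$. So the terms $w_{i,t}\epsilon_{i,t}$ are square integrable, by Lemma 6.2. Two distinct terms are orthogonal under $\mathbb E'$. Indeed, changing the sign of the error in the later block (of either error, if the blocks coincide) changes the sign of their product. Thus, for any $E_0\subseteq\widehat E$ determined by the first half,

$$\mathbb E'\Big(\sum_{i\in E_0}\xi_i\Big)^2=\sum_{i\in E_0}\mathbb E'\xi_i^2\le\frac{25d^2H^2(1+R)^2N_0}{\kappa^2n_1}.\tag{6.5}$$

This gives the first term of (4.3). The second follows from $\mathbb E'|\rho_{i,q}|_1\le d2^{-q}\le d(NT)^{-1/2}$. The third follows from the last bound of Lemma 6.2. □

**Proof of Theorem 4.2.** Let $E_0=\{i\in\widehat E:\widehat{\mathcal P}_i=\mathcal P_i\}$, which has $N_0-k_*$ elements. On $\mathcal G$, for $i\in E_0$, the vector $\Theta_i$ belongs to $\widehat{\mathcal I}_i\cap\mathbb V_i(\widehat{\mathcal P}_i)$. The algebraic identity (6.4) therefore gives

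$$|\widehat\beta_i-\bar\beta-\xi_i|\le a_i,\qquad\sum_tw_{i,t}^2\epsilon_{i,t}^2\le U_i.\tag{6.6}$$

*Coverage.* Condition on the first half and on all exogenous variables. Work on $\mathcal G\cap\{k\ge k_*\}$, and set $\zeta_i=\lambda\xi_i-\lambda^2\sum_tw_{i,t}^2\epsilon_{i,t}^2$. By (6.6) and $\chi\le1$,

$$S_+(\bar\beta)\le k+\sum_{i\in E_0}\chi(\zeta_i).$$

A symmetric variable $Y$ satisfies $\mathbb Ee^{Y-Y^2/2}=\mathbb E[\cosh(Y)e^{-Y^2/2}]\le1$. Given the earlier blocks, the variables $2\lambda w_{i,t}\epsilon_{i,t}$ of a block are independent and symmetric. Integrating from the last block to the first yields $\mathbb E\exp(2\sum_{i\in A}\zeta_i)\le1$ for every $A\subseteq E_0$.

Next, $e^{\chi(x)}\le(1+e^{2x})/2$. For $x\ge-1$ this follows from $\chi(x)\le x$, and for $x<-1$ from $e^{-1}\le1/2$. Consequently

$$\mathbb E\exp\Big(\sum_{i\in E_0}\chi(\zeta_i)\Big)\le2^{-|E_0|}\sum_{A\subseteq E_0}\mathbb E\exp\Big(2\sum_{i\in A}\zeta_i\Big)\le1.$$

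Markov's inequality, and the same argument for $S_-$, give

$$\mathbb P\big(\mathcal G,\ k\ge k_*,\ \bar\beta\notin\mathcal C(k)\big)\le\alpha/2.\tag{6.7}$$

On $\mathcal G$ we have $k_*\le|J\setminus\widehat J|\le s-|\widehat J|$, so (i) follows from (6.7) and Lemma 4.1. Part (iii) follows from (6.7) and Theorem 4.1(i).

*Length.* Work on $\widetilde{\mathcal G}$ with $k_*\le k\le N_0/2$, and set

$$Z=\lambda\Big|\sum_{i\in E_0}\xi_i\Big|+\lambda^2\sum_{i\in E_0}(\xi_i^2+U_i)+2\lambda\sum_{i\in E_0}a_i.$$

We have $\bar\epsilon_{i,t}\le|y_{i,t}|+R|X^\circ_{i,t}|_\infty$ and $a_i\le R|\rho_{i,q}|_1$. Lemma 6.2 gives $\mathbb E'U_i\le C/T$ and $\mathbb E'a_i\le C/\sqrt{NT}$. With (6.5) and the value of $\lambda$, we get $\mathbb E'Z\le C_1(k+1)$. So $Z\le2C_1(k+1)/\alpha$ with conditional probability at least $1-\alpha/2$.

The function $\chi$ is nondecreasing and $1$-Lipschitz, and $\chi(x)\ge x-x^2/4$. Let $0<\delta\le1/\lambda$. By (6.6), the term of $S_+(\bar\beta-\delta)$ indexed by $i\in E_0$ is at least

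$$\lambda(\delta+\xi_i)-\lambda^2(\delta^2+\xi_i^2)/2-2\lambda a_i-\lambda^2U_i.$$

The other terms are at least $-1$. Hence $S_+(\bar\beta-\delta)\ge N_0\lambda\delta/4-Z-k$, and the same bound holds for $S_-(\bar\beta+\delta)$.

Take $C_2=4(2C_1/\alpha+2+\log(4/\alpha))$, $c=1/C_2$ and $\lambda\delta=C_2(k+1)/N_0$. If $k+1\le cN_0$, then $\lambda\delta\le1$ and both statistics exceed $k+\log(4/\alpha)$. By monotonicity $\mathcal C(k)\subseteq(\bar\beta-\delta,\bar\beta+\delta)$, where $\delta=C_2\sqrt{(k+1)/(N_0T)}$. □

**Proof of Theorem 5.1.** Let $\|\cdot\|$ denote the largest $\ell_1$-norm of a row. Since $\|Q\|\le1/(1-\bar b)$, all variables have bounded fourth moments. Lemma 6.1 thus applies with $H=\nu\le C$. For $C_*$ large we have $q^2\le T$, and hence

$$r\le C\sqrt{q/T},\qquad r^2\le C/\sqrt T,\qquad r\sqrt q\le C,\qquad2(1+R)r<\kappa.$$

We work on $\widetilde{\mathcal G}$. Until $\tau_0$ is fixed below, no constant depends on it. The constant $C_*$ is chosen last.

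*The preliminary estimator.* By (6.3), the peers of any $\Theta\in\widehat{\mathcal I}_i$ include $\mathcal P_i^0$. Their union with $\mathcal P_i$ is therefore a set $S$ to which Assumption 5.1(iv) applies, and $|\Theta-\Theta_i|_\infty\le Cr$.

For an undetected link, some vector of $\widehat{\mathcal I}_i$ has zero coefficients on that link. So its true coefficients are at most $Cr$ in absolute value. It follows that

$$\Theta_i-\widehat\Theta_i\in\mathbb V_i(\mathcal P_i),\qquad|\Theta_i-\widehat\Theta_i|_\infty\le Cr.\tag{6.8}$$

*A commutator bound.* For an $N\times N$ matrix $A$, let $\partial A$ have entries $(\tau_j-\tau_{j'})A_{j,j'}$. Across a detected link the weights differ by at most $1$. Across an undetected link they differ by at most $\lceil\sqrt q\rceil$, and the coefficients are at most $Cr$. Thus $\|\partial B\|+\|\partial G\|\le C$.

The map $\partial$ is the commutator with $\operatorname{diag}(\tau_j)$, so it obeys the product rule and $\partial Q=Q(\partial B)Q$. Hence $\|\partial Q\|+\|\partial(QG)\|\le C$. The covariances between outcomes and instruments are entries of $\theta_aQ$ or $\eta Q+QG$. Exogenous variables of different agents are uncorrelated. Therefore, for a constant $C_0$ and all $l,u,j$,

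$$|\psi_{l,u}|\,|\tau(l)-\tau(u)|\le C_0,\qquad|Q_{j,1}|\,|\tau_j-\tau_0|\le C_0.\tag{6.9}$$

*The refitted equation.* Given the first half, $h_{l,t}\widehat\epsilon_{1,t}$ has bounded variance and mean $\varphi_l=(\Psi_1(\Theta_1-\widehat\Theta_1))_l$. By Chebyshev's inequality each block mean is within $C\tau(l)/\sqrt T$ of $\varphi_l$ with probability at least $3/4$. By Hoeffding's inequality the median is that close except with probability $e^{-\tau(l)^2}$.

At most $(2d)^a$ agents are at distance $a$ from agent $1$. So

$$\sum_le^{-\tau(l)^2}\le pe^{-\tau_0^2}\Big(\sum_{a\ge0}(2d)^ae^{-a^2}+Ne^{-q}\Big)\le\frac\alpha4$$

for $\tau_0$ large. Outside this exceptional event, the criterion (5.1) at $\Theta_1$ is at most $C/\sqrt T+Cr^2\le C/\sqrt T$. The same then holds at $\widetilde\Theta$.

Let $\Delta=\widetilde\Theta-\Theta_1$. It has at most $2D$ nonzero coordinates, each at most $Cr$ in absolute value. Subtracting the two bounds and replacing $\widehat\Psi_1$ by $\Psi_1$, at a cost $Cr^2$, gives $|(\Psi_1\Delta)_l|\le C\tau(l)/\sqrt T$ for all $l$.

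Put $\Delta'_u=\Delta_u/\tau(u)$. Then

$$(\Psi_1\Delta')_l=\frac{(\Psi_1\Delta)_l}{\tau(l)}+\sum_u\psi_{l,u}\frac{\tau(l)-\tau(u)}{\tau(l)}\Delta'_u.$$

The vector $\Delta'$ has the same support as $\Delta$, so Assumption 5.1(iv) applies to it. With (6.9),

$$\kappa|\Delta'|_\infty\le\frac C{\sqrt T}+\frac{2DC_0}{\tau_0}|\Delta'|_\infty.$$

Fix $\tau_0$ so that also $\tau_0\ge4DC_0/\kappa$. Then $|\Delta_u|\le C\tau(u)/\sqrt T$ for all $u$. By (6.9), $\tau_j|Q_{j,1}|\le C$. Hence

$$|\widetilde\eta-\eta|\le C/\sqrt T,\qquad\Big|\sum_j\Delta_{y_j}Q_{j,1}\Big|\le C/\sqrt T.\tag{6.10}$$

*The three moments.* Expectations are now conditional on the first three quarters. Since $\mathbb E[y_t\epsilon_t^\top]=\sigma^2Q$, (6.10) gives

$$\mathbb Es_1=\sigma^2-2\sigma^2\sum_j\Delta_{y_j}Q_{j,1}+O(r^2)=\sigma^2+O(T^{-1/2}).$$

Write $N^{-1/2}\sum_i\widehat\epsilon_{i,t}=N^{-1/2}\mathbf 1^\top\epsilon_t+\omega_t$, where, with $\widehat\theta_i$ the coefficient of $x_i$ in $\widehat\Theta_i$,

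$$\omega_t=N^{-1/2}\Big(\mathbf 1^\top(B-\widehat B)y_t+\mathbf 1^\top(G-\widehat G)z_t+\sum_i(\theta-\widehat\theta_i)^\top x_{i,t}\Big).$$

By (6.8) and Assumption 5.1(ii), the columns of $B-\widehat B$ and $G-\widehat G$ have $\ell_1$-norm $O(r)$. The matrices $Q$ and $G$ have bounded spectral norms, the latter because its absolute row and column sums are bounded. Hence $\mathbb E\omega_t^2=O(r^2)$.

Restriction (1.2) gives $Q\mathbf 1=\mathbf 1/(1-\bar\beta)$. Therefore

$$\mathbb E\big[\omega_tN^{-1/2}\mathbf 1^\top\epsilon_t\big]=\frac{\sigma^2}N\mathbf 1^\top(B-\widehat B)Q\mathbf 1=\sigma^2\frac{\bar\beta-\check\beta}{1-\bar\beta}.$$

As $|\bar\beta-\check\beta|=O(r)$, we obtain

$$\mathbb Es_2=\sigma^2\Big(\frac{1-\check\beta}{1-\bar\beta}\Big)^2+O(r^2),\qquad\mathbb Es_3=\frac1N\mathbf 1^\top Q(\eta I+G)\mathbf 1=\frac{\eta+\bar\gamma}{1-\bar\beta}.$$

Each summand of $s_1,s_2,s_3$ is a product of two linear forms in the independent centered vectors $(x_{i,t},\epsilon_{i,t})$, $i\le N$. The coefficients of these forms have bounded Euclidean norm, so their fourth moments are bounded. By Chebyshev's inequality, the three means are within $C/\sqrt T$ of their expectations with probability at least $1-\alpha/4$.

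Since $\sigma^2\ge1/R$ and $|\bar\beta|,|\check\beta|\le\bar b$, substitution in Step 3 gives the bound. The total probability of failure is at most $\alpha/2+\alpha/4+\alpha/4$. □

**Proof of Theorem 5.2.** (i) The data consist of $NT/g$ independent copies of a nondegenerate centered Gaussian vector of dimension $2g$. Its covariance is a smooth function of the shift $\delta$. For small $\delta$ the Kullback–Leibler divergence is thus at most $CNT\delta^2$, and Pinsker's inequality applies.

(ii) *Construction.* Divide the copies of the graph into two groups of $M=N/(2g)$ copies. For each vertex of the graph and each group, draw independently a uniform bijection from that group to the other. These bijections define a permutation $\pi$ of the agents, which sends each agent to the same vertex in a copy of the other group. Let $P$ be the matrix with $P_{i,\pi(i)}=1$ and zeros elsewhere.

By transitivity, the variance $v$ of $y_{j,t}+z_{j,t}$ under $\mathbb P_0$ is the same for all $j$. Set $\delta=c/\sqrt T$ and $\varrho=\delta\sqrt v$. Let $\mathbb P_\pi$ be the model with $B=G=W/10+\delta P$ and error variance $1-\varrho^2$, all else being unchanged.

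In these models and in that of (i), the entries of $\psi_i$ and $\Psi_i$ differ by $O(c)$ from their values under $\mathbb P_0$. For small $c$, Proposition 2.1(ii) thus gives Assumption 5.1(iv), with $\mathcal P_i^0$ the six neighbors of $i$. The matrix $B/\bar\beta$ is doubly stochastic, so the spectral norm of $Q$ is at most $1/(1-\bar\beta)$. The other conditions are immediate.

*The likelihood ratio.* Consider one period. Let $Q_0=(I-W/10)^{-1}$ and

$$f=(I-W/10)y-(I+W/10)z,\qquad u=(y+z)/\sqrt v.$$

Under $\mathbb P_0$ every $f_i$ and every $u_i$ is standard normal. The likelihood ratio of $\mathbb P_\pi$ to $\mathbb P_0$ is

$$\mathcal L_\pi=\det(I-\delta PQ_0)\prod_i\mathcal K(f_i,u_{\pi(i)}),$$

where $\mathcal K$ is the standard bivariate normal density with correlation $\varrho$, divided by the product of its marginals. The determinant equals $\exp(-\sum_{a\ge1}\delta^a\operatorname{tr}[(PQ_0)^a]/a)$. It lies in $(0,1]$ because $PQ_0$ has nonnegative entries.

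Let $\pi'$ be an independent copy of $\pi$. Form a multigraph whose nodes are the copies of the graph, with one edge for each pair $(i,\pi(i))$ and one for each pair $(i,\pi'(i))$. It has no loops and every degree is $4g$.

Attach to the two ends of each edge the two arguments of its factor $\mathcal K$, and collect them in a vector $\zeta$. Under $\mathbb P_0$ this vector is centered Gaussian, with a covariance that we write $I+\Sigma$. The matrix $\Sigma$ has a zero diagonal and entries bounded by $1$ in absolute value. It vanishes between ends located at different nodes.

Let $\Xi$ be the matrix which exchanges the two ends of each edge, and let $F=(I+\varrho\Xi)^{-1}-I$. The product of all the factors $\mathcal K$ equals $\det(I+\varrho\Xi)^{-1/2}e^{-\zeta^\top F\zeta/2}$. For small $\varrho$,

$$\mathbb E_0e^{-\zeta^\top F\zeta/2}=\det\big(I+F(I+\Sigma)\big)^{-1/2},\qquad(I+\varrho\Xi)\big(I+F(I+\Sigma)\big)=I-\varrho\Xi\Sigma.$$

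Consequently

$$\mathbb E_0[\mathcal L_\pi\mathcal L_{\pi'}]\le\det(I-\varrho\Xi\Sigma)^{-1/2}=\exp\Big(\frac12\sum_{a\ge1}\frac{\varrho^a}a\operatorname{tr}[(\Xi\Sigma)^a]\Big).\tag{6.11}$$

*Counting walks.* Because $\Sigma$ has a zero diagonal, $|\operatorname{tr}[(\Xi\Sigma)^a]|$ is at most the number of closed walks of length $a$ which never return at once along the edge just used. Such a walk contains a cycle of length between $2$ and $a$, where two parallel edges count as a cycle.

Build a family $\mathcal F$ of node-disjoint cycles by repeatedly choosing a shortest cycle disjoint from those already chosen. Every cycle then meets a member of $\mathcal F$ which is no longer than itself. A walk is specified by a node of that member, the position of this node in the walk, and the steps. Hence

$$|\operatorname{tr}[(\Xi\Sigma)^a]|\le\sum_{O\in\mathcal F:\,|O|\le a}|O|\,a\,(4g)^a.$$

Choose $c$ so that $8g\varrho\le T^{-1/2}$, and let $A_O=T(8g\varrho)^{|O|}$. Then $A_O\le1$ because $|O|\ge2$. Summing the geometric series in (6.11), and using $|O|\le2^{|O|}$ and $e^x\le1+2x$ on $[0,1]$, gives

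$$\big(\mathbb E_0[\mathcal L_\pi\mathcal L_{\pi'}]\big)^T\le\prod_{O\in\mathcal F}e^{A_O}\le\prod_{O\in\mathcal F}(1+2A_O)\le\sum_{\mathcal F'}\prod_{O\in\mathcal F'}2A_O.$$

The last sum runs over all families of node-disjoint cycles of the multigraph, including the empty one.

*Averaging.* A potential edge is a prescribed value of one of the bijections defining $\pi$ or $\pi'$. There are at most $4g$ of them between two nodes, and hence at most $(8gM)^a$ potential cycles of length $a$. A uniform bijection takes $a$ prescribed values with probability at most $(M-a)!/M!\le(e/M)^a$. By independence, any $a$ distinct potential edges are all present with probability at most $(e/M)^a$.

Therefore one plus the chi-square divergence of the mixture $\mathbb E_\pi\mathbb P_\pi$ from $\mathbb P_0$ is

$$\mathbb E_{\pi,\pi'}\big(\mathbb E_0[\mathcal L_\pi\mathcal L_{\pi'}]\big)^T\le\prod_{O\text{ potential}}\Big(1+2A_O(e/M)^{|O|}\Big)\le\exp\Big(2T\sum_{a\ge2}(64eg^2\varrho)^a\Big)\le e^{Cc^2}.$$

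The total variation distance is at most $\frac12(e^{Cc^2}-1)^{1/2}$, which is below $\varepsilon$ for small $c$. □
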